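# No Monotone Method with Local Steps Can Guarantee Convergence to a Single KKT Point under Smooth Nonlinear Dynamics

Claude

*Autonomous unpublished manuscript*

**Sequential convex programming with nonlinear dynamics correction (SCPn) was proposed with three guarantees: feasible iterates, nonincreasing cost, and convergence of the iterates to a Karush–Kuhn–Tucker (KKT) point. This paper shows that no method can provide all three for every smooth system if it evaluates the dynamics finitely often per iteration and takes local steps. A step is local if it follows a feasible segment, obeys a preassigned vanishing trust region, or satisfies a sufficient decrease condition. For any countable family of deterministic or randomized methods, a single minimum-energy problem is constructed with infinitely differentiable dynamics, regular constraints, and a continuum of KKT points. Almost surely, each monotone run with local steps accumulates at all of these points or at none. On the same class of problems, convergence becomes possible when either monotonicity or locality is given up.**

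## Nomenclature

| Symbol | Meaning |
|---|---|
| $D_n,\ K$ | Nested planar discs and their intersection |
| $G$ | Nonlinear term of the dynamics |
| $g_i$ | Inequality constraints, as functions of the control |
| $I_n$ | Nested intervals of cost levels |
| $J,\ t^*$ | Cost function and optimal cost |
| $\mathcal O$ | Finite list of open subsets of the plane |
| $r_w,\ \omega$ | Trust region schedule and sufficient decrease modulus |
| $S$ | Set of KKT points |
| $u=(y,z)$ | Control input, $y\in\mathbb R^2$, $z\in\mathbb R$ |
| $w$ | Iteration |
| $\Phi,\ \lambda,\ \Delta$ | Merit function, penalty weight, and gap $\Phi-t^*$ |

## I. Introduction

An onboard trajectory optimizer may be interrupted at any time. Ideally, each of its iterates is safe to fly and no more costly than the last, and the commanded control settles on a stationary solution. Foust, Chung, and Hadaegh [1] designed SCPn for this purpose. It integrates the nonlinear dynamics after each convex program, tightens the constraints by a Lipschitz margin, and shrinks a trust region on a fixed schedule. Their Theorem 2 gives feasibility and nonincreasing cost, and their Proposition 1 gives convergence. Their Theorem 3 asserts that the limit is a KKT point. That assertion fails on a linear problem (Example 1), which raises the question of whether a better margin, schedule, or subproblem would restore it. This paper shows that none would.

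Several methods come close. Bunin, François, and Bonvin [2] observed that Lipschitz margins can stall at a constraint, and they steer the iterates to an approximate Fritz John point. The moving balls method [3] uses a quadratic margin. Under standard smoothness and regularity assumptions it is feasible and monotone, and its cluster points are KKT points. Bolte and Pauwels [4] proved that its whole sequence converges when the data are also semialgebraic or analytic.

For merely smooth data, the closest negative results concern particular schemes. Gradient trajectories can spiral forever [5], and exact line search and block coordinate descent can fail to converge on convex problems [6]. These examples leave room for a better descent method. Letcher [7] obtained an obstruction for a broad class of algorithms, but for games with several losses. Kihara [8] constructed simply connected planar continua that can be effectively approximated from outside and contain no computable point. Results of that kind exclude convergence with a computable error bound, whereas no error bound is requested here.

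The obstruction in this paper applies to every monotone method with local steps and finitely many evaluations per iteration. The method may use randomization, unlimited memory and computation, and exact derivatives of every order at feasible or infeasible points. The hard problem has three inputs and a strictly convex cost, and all its KKT points are global minimizers. The proof combines a resisting oracle [9] with the repeated folding of a thin strip familiar from continuum theory [10]. As in [8], the planar set is built in stages against a list of algorithms. The new ingredient is that a decrease in cost cannot be undone. Once the cost is low, the iterates are confined to a long corridor, before the method can know which end contains the minimizers.

Section II states the problem and the guarantees. Section III constructs a family of dynamics, and Section IV proves the impossibility theorem and a consequence for nondegenerate problems. Section V shows that neither monotonicity nor locality can be removed from the theorem. Section VI concludes.

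## II. Problem Statement

### A. Nonlinear Optimal Control Problem

Integrating $x_{k+1}=f_k(x_k,u_k)$ from the initial state makes every constraint a function of the stacked control $u$. The nonconvex program of [1] then has the following form.

**Problem 1 (Non-Convex Program in the Controls).**
$$\text{minimize } J(u)\quad\text{subject to}\quad g_i(u)\le0,\quad i=1,\dots,p, \tag{1}$$
where $J$ is convex and all functions are continuously differentiable.

A control is *strictly feasible* if every $g_i(u)<0$. The linear independence constraint qualification (LICQ) holds if the gradients of the active constraints are independent at every feasible point. One time step is enough for the lower bound.

**Problem 2 (Minimum-Energy Single Burn).** For $u=(y,z)\in\mathbb R^2\times\mathbb R$ and $G\in C^\infty(\mathbb R^3)$,
$$\text{minimize } \|u\|^2\quad\text{subject to}\quad x_1=x_0+G(u),\quad x_0=0,\quad x_1\le0,\quad \|u\|^2\le9,\quad z\ge0. \tag{2}$$
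Thus $J=\|u\|^2$, $g_1=G$, $g_2=\|u\|^2-9$, and $g_3=-z$.

### B. Methods and Guarantees

**Definition 1 (Method).** A method knows the whole problem except the dynamics. It draws a random seed and evaluates the dynamics at points of its choice. For Problem 2, an evaluation returns the exact values of $G$ and all its partial derivatives at any point of $\mathbb R^3$. The method outputs iterates $u^{(0)},u^{(1)},\dots$, each after finitely many evaluations. Every decision is a measurable function of the seed and the earlier answers. A method that stops repeats its last iterate. A *run* is the sequence of iterates for one seed.

To include penalty methods, descent is measured by
$$\Phi(u)=J(u)+\lambda\sum_i\max\{g_i(u),0\}, \tag{3}$$
which equals the cost at feasible points. Each method comes with a weight $\lambda\ge4$, a nonnegative sequence $r_w\to0$, and a nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ with $\omega(a)\to0$ as $a\to0$.

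**Definition 2 (Guarantees).** A run may have the following properties.

- **(G1) Feasibility.** Every iterate is feasible.
- **(G2) Monotonicity.** $\Phi(u^{(w+1)})\le\Phi(u^{(w)})$ for all $w$.
- **(G3) Locality.** Every step satisfies at least one of
$$\Phi(u)\le\max\{\Phi(u^{(w)}),\Phi(u^{(w+1)})\}\quad\text{on the segment }[u^{(w)},u^{(w+1)}], \tag{4}$$
$$\|u^{(w+1)}-u^{(w)}\|\le r_w+\omega\big(|\Phi(u^{(w)})-\Phi(u^{(w+1)})|\big). \tag{5}$$
- **(G4) Convergence.** The iterates converge to a KKT point.

Since $J$ is convex, (4) holds whenever the segment is feasible. This covers every step taken inside a convex inner approximation that contains the nominal control. Condition (5) covers every preassigned vanishing trust region, summable or not. It also covers sufficient decrease tests $\Phi(u^{(w)})-\Phi(u^{(w+1)})\ge c\|u^{(w+1)}-u^{(w)}\|^2$. SCPn satisfies (5) with $r_w=\beta^w\mathcal T_0$, where $\beta\in(0,1)$.

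**Example 1 (SCPn on a Linear Problem).** Let $x_{k+1}=x_k+u_k$ and $x_0=0$, with cost $u_0^2+u_1^2$ and constraints $x_2\ge1$, $|u_k|\le3$. About a nominal control $\bar u$, Eqs. (41) and (43) of [1] tighten the terminal constraint to
$$1-u_0-u_1+2|u_0-\bar u_0|+2|u_1-\bar u_1|\le0 .$$
If $\bar u_1=0$, replacing a nonzero $u_1$ by zero preserves all constraints of the subproblem and lowers the cost. From the strictly feasible guess $(2,0)$, every iterate therefore has $u_1=0$, whatever the trust region. The only KKT point is $(1/2,1/2)$.

## III. Construction of the Dynamics

In this section, the dynamics are assembled from small perturbations. Each one shrinks the set of possible minimizers and is visible only in a thin range of cost levels.

### A. Discs in the Plane

Let $B$ be the closed unit disc. A *disc* is the image of $B$ under a smooth embedding in $\mathbb R^2$. Two standard facts are used.

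- **(F1)** [11] Take two lists of equal finite length, each consisting of distinct points of a connected open set $U\subset\mathbb R^2$. Some diffeomorphism of $\mathbb R^2$, equal to the identity outside a compact subset of $U$, maps the first list to the second in order.
- **(F2)** [12, Ch. 8, Theorem 3.1] For every disc $E\subset\operatorname{int}B$, some diffeomorphism of $\mathbb R^2$, equal to the identity outside a compact subset of $\operatorname{int}B$, maps $E$ onto $\tfrac12B$.

Applying (F1) to points inside a small round disc gives a third fact.

- **(F3)** If a connected open set meets each of finitely many open sets, then it contains a disc whose interior meets each of them.

### B. Successive Refinement

Fix an integer $q\ge2$ and a number $\delta\in(0,1/2]$. The $C^q$ norm is the largest supremum norm of a partial derivative of order at most $q$. Let $\theta(\rho)=0$ for $\rho\le1$ and $\theta(\rho)=(\rho-1)e^{-1/(\rho-1)}$ for $\rho>1$. This function is smooth, has $\theta'>0$ on $(1,\infty)$, and satisfies $\theta(\rho)\ge\rho-2$. The starting dynamics are
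$$G_0(u)=4-\|u\|^2+\theta(\|y\|^2). \tag{6}$$
Set $D_0=B$, $h_0=\mathrm{id}$, $\psi_0(y)=\theta(\|y\|^2)$, $t_0=4$, $I_0=(7/2,9/2)$, $\chi_0\equiv1$, and $\eta_0=1$.

---
**Procedure 1** Refinement from stage $n-1$ to stage $n$

1. Choose a disc $D_n\subset\operatorname{int}D_{n-1}$.
2. Let $\kappa$ be the map in (F2) for $E=h_{n-1}(D_n)$. Set $h_n=2\,\kappa\circ h_{n-1}$ and $\psi_n(y)=\theta(\|h_n(y)\|^2)$. Then $h_n(D_n)=B$.
3. Choose a smooth $\chi_n:\mathbb R\to[0,1]$, compactly supported in $I_{n-1}$ and equal to $1$ on an open interval $I'\ni t_{n-1}$.
4. Set $p_n(u)=\chi_n(\|u\|^2)\,(\alpha_n+\eta_n\psi_n(y))$, where $\alpha_n\in\mathbb R$ and $\eta_n>0$ satisfy
$$t_n:=t_{n-1}+\alpha_n\in I',\qquad |\alpha_n|\max|\chi_n'|\le2^{-n-1},\qquad \|p_n\|_{C^{q+n}}\le2^{-n}\delta .$$
5. Choose an open interval $I_n$ of length at most $2^{-n}$ with $t_n\in I_n\subset I'$.

---

Since $p_n$ has compact support, line 4 allows all sufficiently small $\alpha_n$ and $\eta_n$. A *stage* is a finite sequence of refinements. An *instance* of a stage is an infinite continuation of it, together with Problem 2 for $G=G_0+\sum_{n\ge1}p_n$. Every instance has $G\in C^\infty$ and $\|G-G_0\|_{C^q}\le\delta$.

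Because $\bar I_n\subset I_{n-1}$, the intervals have exactly one common point $t^*=\lim t_n$, and $\chi_n(t^*)=1$ for all $n$. Writing $t=\|u\|^2$,
$$G(u)=\sigma(t)+\sum_{n\ge0}\eta_n\chi_n(t)\psi_n(y),\qquad \sigma(t)=4-t+\sum_{n\ge1}\alpha_n\chi_n(t). \tag{7}$$
Here $\sigma(t^*)=0$ and $-3/2\le\sigma'\le-1/2$. Define
$$K=\bigcap_nD_n,\qquad S=\Big\{\big(y,\sqrt{t^*-\|y\|^2}\,\big):y\in K\Big\},\qquad \Delta=\Phi-t^* .$$
The sets $K$ and $S$ are nonempty, compact, and connected. The next proposition shows that the refinements create no other KKT points.

**Proposition 1 (Regularity of Every Instance).** *The feasible set is compact and satisfies LICQ. The strictly feasible set is connected and contains $(0,0,5/2)$. The set of KKT points, the set of global minimizers, and the zero set of $\Delta$ all equal $S$. For all $u\in\mathbb R^3$ and all $n$,*
$$|t-t^*|\le\Delta(u),\qquad \eta_n\chi_n(t)\psi_n(y)\le2\Delta(u). \tag{8}$$

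*Proof.* By (7), $G\ge\sigma(t)$. If $t<t^*$, then $G\ge(t^*-t)/2$, and $\lambda\ge4$ gives $\Delta\ge t^*-t$. If $t\ge t^*$, then $\Delta\ge t-t^*$. This proves the first inequality. It follows that $4G\le\Delta+|t-t^*|\le2\Delta$ and $-\sigma(t)\le\frac32\Delta$. Hence $G-\sigma(t)\le2\Delta$, which proves the second.

Thus $\Delta=0$ forces $t=t^*$, $y\in K$, and feasibility. Conversely, the points of $S$ are feasible with cost $t^*$. So $S$ is both the zero set of $\Delta$ and the set of global minimizers.

The feasible set is closed and bounded. Since $G\ge G_0-\frac12\ge\frac32-z^2$, every feasible point has $z>1$, and $g_3$ is never active. Also $\nabla J=\nabla g_2=2u\ne0$. A KKT point, or a point where LICQ fails, must therefore have $G(u)=0$ with $\nabla G(u)$ a multiple of $u$. At such a point, differentiate $G$ along the upper hemisphere $\|u\|^2=t$, using $y$ as the coordinate:
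$$\sum_{n\ge0}\eta_n\chi_n(t)\nabla\psi_n(y)=0. \tag{9}$$

The conditions $\nabla\psi_n(y)=0$, $\psi_n(y)=0$, and $y\in D_n$ are equivalent. If $y\notin D_n$, then $h_l=2^{l-n}h_n$ near $y$ for all $l\ge n$. The nonzero terms of (9) are therefore positive multiples of one vector, so every term vanishes. Equation (7) now gives $\sigma(t)=G(u)=0$. Hence $t=t^*$, every $\chi_n(t)=1$, and $u\in S$.

At a point of $S$, the nonnegative function $G-\sigma(\|u\|^2)$ vanishes, so $\nabla G=2\sigma'(t^*)u$. This is a negative multiple of $u$, and $g_2$ is inactive. Both LICQ and the KKT conditions hold there.

Finally, $\partial G/\partial z\le-2z+\frac12<0$ when $z>1$. Any strictly feasible point can thus be moved into the region $9/2<t<9$ by increasing $z$. There $G=G_0$, so $y$ can be moved radially to $0$ at fixed $t$, and then $z$ to $5/2$, without losing strict feasibility. □

### C. Information Available at a Stage

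All instances of a given stage $n$ have the same $G$ on the open set $\{u:J(u)\notin\bar I_n\}$. For a fixed seed, a method therefore acts identically on all of them, up to and including its choice of the first evaluation point with cost in $\bar I_n$. Their functions $G$ differ by at most $2^{-n}$, as do their optimal costs. The gaps of any two such instances thus satisfy
$$|\tilde\Delta(u)-\Delta(u)|\le(\lambda+1)2^{-n}\qquad\text{for all }u. \tag{10}$$

## IV. Nonconvergence of Monotone Methods with Local Steps

We now choose the refinements against the methods. First, we keep the optimal cost away from their evaluations. Then we force their iterates to travel.

**Definition 3.** Let $\mathcal O$ be a nonempty finite list of open subsets of $\mathbb R^2$.

- A stage *respects* $\mathcal O$ if the interior of its last disc meets every member of $\mathcal O$. An instance respects $\mathcal O$ if all its stages do.
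- An instance is *hidden* from a method if, almost surely, no evaluation point has cost exactly $t^*$.
- A run is *successful* if it satisfies (G2) and (G3) and has a KKT cluster point.
- A run *tours $\mathcal O$ after $j$* if each member of $\mathcal O$ contains some $y^{(w)}$ with $w\ge j$.

By Proposition 1, a successful run has $\Delta(u^{(w)})\downarrow0$. It is bounded, and all its cluster points lie in $S$.

**Proposition 2 (Hiding the Optimal Cost).** *Fix a method, an integer $j\ge0$, and $\epsilon>0$. Every stage that respects $\mathcal O$ has an extension that respects $\mathcal O$, with last interval $I$, such that the following holds. On each instance of the extension, with probability at least $1-\epsilon$, none of the first $j$ evaluation points has cost in $\bar I$.*

*Proof.* The case $j=0$ is trivial. Suppose the statement holds for $j-1$ and $\epsilon/2$ at stage $n-1$. Let $A$ be the event that the first $j-1$ evaluation points have costs outside $\bar I_{n-1}$. By Section III.C, this event is the same for all instances of that stage. On $A$, so is the $j$-th evaluation point, if there is one.

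The distribution of the cost of that point on $A$ has at most countably many atoms. Refine once, using (F3) to respect $\mathcal O$ and choosing $\alpha_n$ so that $t_n$ is not an atom. Then choose $I_n$ so short that this distribution gives $\bar I_n$ mass at most $\epsilon/2$. □

The next proposition is the main step. It considers a stage that already forces a tour for nearly as many seeds as possible, and shows that few of the remaining seeds can succeed.

**Proposition 3 (Forcing a Tour).** *Fix a method, an integer $j$, and $\epsilon>0$. Let $P_0$ be a stage that respects $\mathcal O$. There are a finite list $\mathcal O'\supset\mathcal O$ and an extension $P_2$ of $P_0$ that respects $\mathcal O'$, with the following property. On every hidden instance of $P_2$ that respects $\mathcal O'$,*
$$\Pr(\text{the run is successful and does not tour }\mathcal O\text{ after }j)\le2\epsilon. \tag{11}$$

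*Proof.* **Step 1: a nearly optimal stage.** Say that a stage $P$ *settles* a measurable set $C$ of seeds if, on every instance of $P$, every successful run with seed in $C$ tours $\mathcal O$ after $j$. The empty set is always settled, and a set settled by $P$ is settled by every extension of $P$.

Let $v$ be the supremum of $\Pr(C)$ over all sets settled by extensions of $P_0$ that respect $\mathcal O$. Choose such an extension $P_1$ and a set $C$ settled by it with
$$\Pr(C)>v-\epsilon. \tag{12}$$

**Step 2: a corridor that passes through the list four times.** Write $\mathcal O=(O_1,\dots,O_m)$ and extend the indices periodically. Let $D$ be the last disc of $P_1$. Choose distinct points $a_i\in O_i\cap\operatorname{int}D$ for $i=1,\dots,4m$. Place a small affine copy of $[0,4m+1]\times[-1,1]$ in $\operatorname{int}D$ and apply (F1). This gives a diffeomorphism $\Theta$ of the plane that maps the rectangle into $\operatorname{int}D$ and has $\Theta(i,0)=a_i$.

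For $e\in(0,1/4)$, define the corridor
$$\Gamma=\Theta\big((0,4m+1)\times(-e,e)\big).$$
Let $s:\Gamma\to\mathbb R$ be the first coordinate of $\Theta^{-1}$. It is uniformly continuous. Fix $e$ so small that
$$y\in\Gamma,\ \ |s(y)-i|\le e\quad\Longrightarrow\quad y\in O_i,\qquad i=1,\dots,4m. \tag{13}$$
Form $\mathcal O'$ by adding the two ends $\{s<1\}$ and $\{s>4m\}$ of $\Gamma$ to $\mathcal O$. By (F3), refine $P_1$ with a disc $D_n\subset\Gamma$ so as to respect $\mathcal O'$. Refine once more, again respecting $\mathcal O'$. The resulting stage $n+1$ is $P_2$.

**Step 3: a small gap confines the run.** Choose $\gamma>0$ smaller than the distance from $\bar I_{n+1}$ to the complement of $I_n$, and such that
$$2\gamma<\eta_n\inf_{y\notin\Gamma}\psi_n(y).$$
The infimum is positive, since $\psi_n$ tends to infinity and vanishes only on $D_n\subset\Gamma$. On every instance of $P_2$ we have $t^*\in I_{n+1}$. If $\Delta(u)\le\gamma$, the first inequality in (8) gives $\chi_n(t)=1$, and the second then gives
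$$\Delta(u)\le\gamma\quad\Longrightarrow\quad y\in\Gamma. \tag{14}$$

Suppose a run satisfies (G2) and (G3), and $\Delta(u^{(w)})\le\gamma$. Consider its step from $u=u^{(l)}$ to $u'=u^{(l+1)}$, where $l\ge w$. If (4) holds, then by (8) the cost stays within $\gamma$ of $t^*$ on the segment. Consequently
$$\|u'-u\|^2=2\|u\|^2+2\|u'\|^2-4\left\|\tfrac{u+u'}2\right\|^2\le8\gamma .$$
If (5) holds, then $\|u'-u\|\le r_l+\omega(\gamma)$. We can therefore decrease $\gamma$ and choose $w_0\ge j$ so that, on every instance of $P_2$, every such run satisfies
$$w\ge w_0,\ \Delta(u^{(w)})\le\gamma\quad\Longrightarrow\quad y^{(l)}\in\Gamma,\ \ |s(y^{(l+1)})-s(y^{(l)})|\le e\quad\text{for all }l\ge w. \tag{15}$$

**Step 4: moving the minimizers to the far end.** Suppose (11) fails on a hidden instance $G$ of $P_2$ that respects $\mathcal O'$. The event in (11) is disjoint from $C$, and $\Delta(u^{(w)})\downarrow0$ on it. Hence there is a fixed $w\ge w_0$ such that, with probability greater than $2\epsilon$, the seed is outside $C$ and $\Delta(u^{(w)})\le\gamma/2$.

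Only finitely many evaluations precede $u^{(w)}$, and almost surely none has cost $t^*$. The intervals $\bar I_N$ of $G$ decrease to $\{t^*\}$. We can thus fix $N\ge n+1$ with $(\lambda+1)2^{-N}\le\gamma/2$ such that the event
$$A=\{\text{seed}\notin C,\ \ \Delta(u^{(w)})\le\gamma/2,\ \ \text{no evaluation before }u^{(w)}\text{ has cost in }\bar I_N\}$$
has probability greater than $2\epsilon$. For a seed in $A$, every instance that shares stage $N$ with $G$ produces the same $u^{(w)}$. By (10), the gap of this iterate is at most $\gamma$ on each of them.

By (14), $s(y^{(w)})$ is defined on $A$. One half of the corridor receives probability greater than $\epsilon$. We treat the case in which
$$A'=A\cap\{s(y^{(w)})\ge2m+\tfrac12\}$$
has probability greater than $\epsilon$. The other case follows by replacing $s$ with $4m+1-s$ and reversing the list.

The disc $D_N$ lies in $\Gamma$, and its interior meets both ends. Take a path in $\operatorname{int}D_N$ from $\{s<1\}$ to $\{s>4m\}$, and stop it when $s$ first equals $m$. By (13), the stopped path meets every $O_i$. It lies in one component of the open set $\operatorname{int}D_N\cap\{s<m+\frac12\}$. By (F3), this component contains a disc $E$ whose interior meets every $O_i$. Refine stage $N$ of $G$ with the disc $E$, and call the result $\tilde P$. It extends $P_1$ and respects $\mathcal O$.

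Consider a successful run on any instance of $\tilde P$, with seed in $A'$. Its $w$-th iterate has $s(y^{(w)})\ge2m+\frac12$ and gap at most $\gamma$. Its cluster points have $y\in E$, so a later iterate has $s<m+\frac12$. By (15), the values $s(y^{(l)})$ in between pass within $e$ of each of $m+1,\dots,2m$. By (13), the run tours $\mathcal O$ after $j$.

Thus $\tilde P$ settles $C\cup A'$. These two sets are disjoint, so (12) gives $\Pr(C\cup A')>v$. This contradicts the definition of $v$. □

Repeating this step with finer and finer lists gives the main result.

**Theorem 1 (All KKT Points or None).** *Fix $q\ge2$, $\delta\in(0,1/2]$, and a countable family of methods as in Definition 1, each with its own $\lambda$, $(r_w)$, and $\omega$. There is a function $G\in C^\infty(\mathbb R^3)$ with $\|G-G_0\|_{C^q}\le\delta$ for which Problem 2 has the following properties.*

1. *The feasible set is compact and satisfies LICQ. The strictly feasible set is connected and contains $(0,0,5/2)$.*
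2. *The KKT points are the global minimizers. They form a connected set $S$ of diameter at least $1$.*
3. *For each method in the family, almost surely, if the run satisfies (G2) and (G3), then its set of cluster points is either disjoint from $S$ or equal to $S$.*

*In particular, each method satisfies (G2), (G3), and (G4) together with probability zero.*

*Proof.* Start at stage $0$, with the list consisting of the half-planes $\{y_1>1/2\}$ and $\{y_1<-1/2\}$. Enumerate all pairs of a method and an integer $j\ge1$. For each pair in turn:

1. Cover the current disc by finitely many open sets of diameter at most $1/j$, each meeting its interior. Add them to the list.
2. Extend the stage by Proposition 2 with $\epsilon=2^{-j}$.
3. Extend the stage and the list by Proposition 3 with $\epsilon=2^{-j}$.

This produces an instance $G$. It respects every list that occurred, because the lists grow and the discs are nested. By compactness, $K$ meets both $\{y_1\ge1/2\}$ and $\{y_1\le-1/2\}$. Proposition 1 now gives properties 1 and 2.

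Fix a method in the family. Its $i$-th evaluation point has cost $t^*$ with probability at most $2^{-j}$ for every $j\ge i$, so $G$ is hidden from it. Hence (11) holds for every $j$, with right side $2^{1-j}$. By the Borel–Cantelli lemma, almost every successful run tours the list used for the pair after $j$, for all sufficiently large $j$.

Take such a run and any $y^*\in K$. For each large $j$, that list has a member of diameter at most $1/j$ containing $y^*$. There is therefore an index $w_j\ge j$ with $\|y^{(w_j)}-y^*\|\le1/j$. The run is bounded, its cluster points lie in $S$, and $S$ has exactly one point above $y^*$. So $u^{(w_j)}$ converges to that point, and the cluster set is $S$.

A run that satisfies (G2) and (G3) but is not successful has no cluster point in $S$, by definition. □

There are only countably many finite programs. One problem therefore defeats every method that is specified, together with $\lambda$, $(r_w)$, and $\omega$, by a finite program. A method can also be listed once for each integer $M\ge1$, with its first $M$ iterates discarded and with $\omega(a)=Ma^{1/M}$. Thus the theorem covers power-law sufficient decrease conditions that hold only eventually, with constants that depend on the problem and the run.

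The continuum of minimizers in Theorem 1 is a degenerate feature. The next result shows that the oscillation can last arbitrarily long on problems with a unique, nondegenerate solution.

**Theorem 2 (Oscillation on Nondegenerate Problems).** *Fix $q$ and $\delta$. Suppose a method is almost surely successful on every instance of Section III. For every integer $M$ and every $\epsilon>0$, there is a smooth $G$ with $\|G-G_0\|_{C^q}\le\delta$ such that:*

1. *Problem 2 has exactly one KKT point, at which LICQ, strict complementarity, and the second-order sufficient condition hold.*
2. *With probability at least $1-\epsilon$, there are indices $w_0<\dots<w_M$ with $\Delta(u^{(w_i)})\le\epsilon$ for all $i$ and $\|u^{(w_i)}-u^{(w_{i-1})}\|\ge1/2$ for $i=1,\dots,M$.*

*Proof.* On the hidden instance constructed in Theorem 1, such indices exist almost surely, even with gaps at most $\epsilon/2$. Choose $N$ with $(\lambda+1)2^{-N}\le\epsilon/2$, and so large that, with probability at least $1-\epsilon$, these iterates are output before any evaluation with cost in $\bar I_N$.

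Replace all terms $p_n$ with $n>N$ by the single term $\eta\chi(t)\|h_N(y)\|^2$. Here $\chi$ is a cutoff supported in $I_N$ and equal to $1$ near $t_N$, and $\eta>0$ makes the $C^q$ norm of the term at most $2^{-N}\delta$. The reasoning of Section III.C applies to the new dynamics, with optimal cost $t_N$, and gives property 2.

Each nonzero $\nabla\psi_n$ with $n\le N$ is a positive multiple of $\nabla\|h_N\|^2$, which vanishes only at $h_N^{-1}(0)$. The proof of Proposition 1 therefore applies with $t^*=t_N$ and $K=\{h_N^{-1}(0)\}$. Near the unique KKT point,
$$J+G=t_N+\eta\|h_N(y)\|^2 .$$
Only $g_1$ is active, and its multiplier is $1$. The Hessian of this Lagrangian is positive definite in $y$. Since $z>0$, every nonzero vector of the tangent plane $u^\perp$ has a nonzero $y$ component. The second-order sufficient condition follows. □

## V. Sharpness of the Hypotheses

The instances of Theorem 1 do admit sequences with all four guarantees. From $(0,0,5/2)$, move at constant cost to the point above some $y^*\in K$, keeping $y\in B$, and then lower $z$ until $t=t^*$. By (7), this path is strictly feasible before its endpoint, so a sufficiently fine sequence along it satisfies (G1)–(G4). The obstruction is that a method cannot identify such a route in time.

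If (G4) is weakened to the requirement that all cluster points be KKT points, the moving balls method meets all the requirements on these instances [3]. On regular analytic problems with Lipschitz gradients and bounded level sets, it meets (G4) itself [4]. The next proposition treats the two remaining relaxations. Its methods use exhaustive search and the standard device of selecting the first candidate not yet excluded. They serve only to show that the hypotheses are needed.

**Proposition 4 (Convergence without Locality or without Monotonicity).** *Consider Problem 1 with a known cost, LICQ, a connected strictly feasible set, and a strictly feasible initial guess. Suppose the feasible set lies in the interior of a known cube $Q$, on which every $g_i$ has a known Lipschitz constant $\Lambda>0$. One deterministic method satisfies (G1), (G2), and (G4) on all such problems. Another satisfies (G1), (G3), and (G4).*

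*Proof.* Put $g=\max_ig_i$. By LICQ, every feasible point has a direction that strictly decreases all active constraints. Thus the strictly feasible points are dense in the feasible set.

*First method.* Evaluate $g$ along a dense sequence $a_0,a_1,\dots$ in $Q$, where $a_0$ is the initial guess. Let $F_n$ be the set of $u\in Q$ such that, for all $i\le n$,
$$g(a_i)\le\Lambda\|u-a_i\|,\qquad\text{and}\qquad J(u)\le J(a_i)\ \text{ if } g(a_i)<0 .$$
These compact sets decrease to the set of global minimizers. Let $b_n$ be the first point of $F_n$ along a fixed continuous curve that fills $Q$. The curve parameters are nondecreasing, so $b_n$ converges to a global minimizer $b$.

Set $v_0=a_0$. Let $v_n$ be the first strictly feasible $a_i$ with $i\le n$ such that
$$J(a_i)\le J(v_{n-1}),\qquad \|a_i-b_n\|\le\tfrac12\|v_{n-1}-b_n\|. \tag{16}$$
If there is none, set $v_n=v_{n-1}$. Each use of (16) gives
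$$\|v_n-b\|\le\tfrac12\|v_{n-1}-b\|+\tfrac32\|b_n-b\|.$$
If (16) is used infinitely often, then $v_n\to b$. Otherwise $v_n$ eventually equals a fixed point $v$. If $J(v)>J(b)$, a strictly feasible $a_i$ close enough to $b$ would satisfy (16) for all large $n$, a contradiction. In both cases $v_n$ converges to a global minimizer $v_\infty$, which is a KKT point by LICQ.

*Second method.* Call a step from $u$ to $u'$ in $Q$ *certified* if $\Lambda\|u'-u\|<-g(u)$. Its segment is then feasible, so (4) holds. Suppose a path has $g\le-\rho$ throughout, and a finite set containing its endpoints comes within $h\le\rho/(5\Lambda)$ of every point of $Q$. Sample the path at spacing at most $h$ and round to this set. The resulting steps have length at most $3h$ and start where $g\le-4\Lambda h$, so they are certified.

Let $\rho_n=\min\{2^{-n},-g(v_n),-g(v_{n+1})\}$. Evaluate $g$ on a finite subset of $Q$ that contains $v_n$ and $v_{n+1}$ and has $h\le\rho_n/(5\Lambda)$. Refine it until it contains a certified chain from $v_n$ to $v_{n+1}$. This takes finitely many refinements, because the strictly feasible set is path connected. Output such a chain of least diameter.

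It remains to show that these diameters tend to zero. There are a unit vector $d$, a number $c>0$, and a ball about $v_\infty$ on which $\nabla g_i^Td\le-c$ for the constraints active at $v_\infty$, and $g_i\le-c$ for the others. Put $\ell_n=\Lambda\|v_{n+1}-v_n\|/c$. For large $n$, the path
$$v_n\ \to\ v_n+\ell_nd\ \to\ v_{n+1}+\ell_nd\ \to\ v_{n+1}$$
lies in this ball and has $g\le-\rho_n$. Indeed, the shift by $\ell_nd$ lowers each active constraint by at least $\Lambda\|v_{n+1}-v_n\|$, which pays for the middle segment. Rounding this path gives a certified chain whose diameter tends to zero. Hence the whole output sequence converges to $v_\infty$. □

By Proposition 1, all instances of Section III satisfy these assumptions with a common $Q$, $\Lambda$, and initial guess.

## VI. Conclusion

For general smooth dynamics, the guarantees proposed for SCPn cannot be obtained together by any method with local steps and finitely many evaluations per iteration. A single regular problem with three inputs forces each monotone method of this kind in a given countable family, almost surely, to miss the KKT set or to accumulate at all of it. The construction proves that this problem exists and does not give it in closed form. A valid convergence theorem must settle for KKT cluster points, assume more about the problem, allow the cost to rise, or allow nonlocal jumps. Each of these four changes is sufficient under the assumptions stated in Section V. The growth of the number of oscillations on nondegenerate problems, as a function of their conditioning, remains to be determined.
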